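# Sharp steplength bounds and a globally convergent iteration for the sphere corrector

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu, Yu and Dong proved that their Euler-sphere continuation method approximates a regular solution curve to order $O(h^2)$ when the steplength $h$ is sufficiently small. We replace this statement by sharp quantitative ones. If the solution set has reach at least $\tau$ and the corrector equation is solved exactly, no curve-jumping occurs for any $h<8\tau/3$, and the constant $8/3$ is best possible. On this whole range we give explicit error bounds whose leading terms are optimal. We also show that the polygon is ambient isotopic to the traced curve, provided that the curve is traversed once and, if closed, in at least three steps. We then give an iteration for the corrector equation. For a step taken from a point of the curve, it converges from every other point of the sphere if $\omega h<1$, where $\omega$ is an affine covariant Lipschitz constant. For analytic systems it does so if $\gamma h<1-1/\sqrt2$, where $\gamma$ is Smale's invariant. Both constants are best possible. With a margin for the tolerance in these conditions, the absence of curve-jumping and the error bounds extend to finitely many corrector iterations.

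**Keywords** Parameterized nonlinear equations · Continuation method · Sphere corrector · Reach · Ambient isotopy

**Mathematics Subject Classification (2020)** 65H10 · 65H20 · 53A04

## 1 Introduction

Nonlinear problems with one parameter, including homotopies, lead to a system

$$F(x)=0,\qquad F:\mathbf R^{n+1}\to\mathbf R^n,$$

and to the task of following one of its solution curves without passing to another. Throughout the paper we assume that

- $F$ is smooth and zero is a regular value of $F$;
- a point $u_0$ of $\Gamma=F^{-1}(0)$ is given.

Let $c:\mathbf R\to\Gamma$ be an arclength parameterization of the component through $u_0$, with $c(0)=u_0$. Norms are Euclidean norms or the induced operator norms.

From a point $u$ with oriented unit tangent $\zeta$, the Euler predictor moves to $v=u+h\zeta$. The sphere corrector of Yu, Yu and Dong [17] then looks for a solution $x\ne u$ of

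$$F(x)=0,\qquad \Big\|x-u-\frac h2\zeta\Big\|^2=\frac{h^2}{4}. \tag{1}$$

We write $S(u,h)$ for this sphere, whose diameter is $[u,v]$, and $B(u,h)$ for the closed ball that it bounds. Spheres centred at the current point had been used earlier [10, 16].

Let $c_p$ be the polygon through the corrector points $u_k$, parameterized by its own arclength. Theorem 1 of [17], which parallels the classical analysis in [1, Chapter 5], states that

$$\|F(u_k)\|,\qquad \|F(c_p(s))\|,\qquad \|c_p(s)-c(s)\|$$

are $O(h^2)$ on a bounded interval when $h$ is below some threshold. Neither the threshold nor the constants are determined. The same paper introduces the *granularity*, a bound on $h$ intended to ensure that (1) has just one solution besides $u$. It does not estimate the granularity, and it does not prove that an iteration finds this solution on a specified range of steplengths.

The closest quantitative results that we know are of three kinds.

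1. **Bounds from the geometry of the curve.** The reach of $\Gamma$ is the supremum of the distances within which every point has a unique nearest point on $\Gamma$. By Federer's theorem [11, Theorem 4.18], the reach is at least $\tau$ if and only if

   $$\operatorname{dist}(y-x,T_x\Gamma)\le\frac{\|y-x\|^2}{2\tau}\qquad(x,y\in\Gamma\cap U) \tag{2}$$

   holds with $U=\mathbf R^{n+1}$. A ball of radius less than the reach meets $\Gamma$ in a geodesically convex set [6]. For the sphere corrector, this excludes other branches when $h<2\tau$.

2. **Bounds from the derivatives of $F$.** Wu, Reid and Feng [15] (see [9, Lemma 2.2]) give a test against jumping for the plane corrector. It applies to steps up to about $0.31\,\sigma/L$, where $\sigma$ is the smallest singular value of $F'(u)$ and $L$ is a Lipschitz constant of $F'$. Chen, Wu and Feng [9] deduce Hausdorff error bounds. For polynomial homotopies, sufficient a priori steplengths come from $\alpha$-theory [4] and from the Krawczyk test [12].

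3. **Topological guarantees.** A polygon inscribed in a knot of thickness $\tau$ has the same knot type if the arcs between its vertices are shorter than $\pi\tau$ [13]. Burr, Byrd and Lee [8] compute isotopic approximations of algebraic curves by interval tests.

In this paper we determine the exact thresholds for the sphere corrector. Theorem 1 shows that the geometric threshold is $8\tau/3$. For exact corrector points it gives explicit error bounds and ambient isotopy on that whole range. Theorem 2 gives an iteration that converges on the entire sphere minus $u$ under sharp conditions on the derivatives of $F$. These conditions hold for every $h<\sigma/L$, about three times the steplength in [9, 15]. Theorem 3 treats the inexact points obtained by stopping this iteration.

Several tools are borrowed. Dividing out a known root is the deflation idea of Brown and Gearhart [7]. Radial majorants follow Wang [14], and $(1-1/\sqrt2)/\gamma$ is the classical radius on which the Jacobian stays invertible [5, Chapter 8]. The isotopy proof uses power cells [3], a variant of Alexander's trick, and the empty-ball idea from curve reconstruction [2].

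Section 2 contains the algorithm and the convergence theorems. Section 3 gives the examples which prove sharpness, and Section 4 concludes.

## 2 Sharp convergence results for the sphere corrector

Let $A=F'(u)$ have rank $n$, and let $\zeta$ be a unit vector in its kernel. Then $P=A^\dagger A$ is the orthogonal projection onto $\zeta^\perp$, which is the range of the Moore-Penrose inverse $A^\dagger$. Stereographic projection from $u$ parameterizes $S(u,h)\setminus\{u\}$ by

$$x_h(z)=u+h\,\frac{\zeta+z}{1+\|z\|^2},\qquad z\in\zeta^\perp .$$

The predictor is $x_h(0)$. With $X=x_h(z)-u$, we have

$$\|X\|^2=h\langle X,\zeta\rangle=\frac{h^2}{1+\|z\|^2},\qquad PX=\frac{\|X\|^2}{h}z,\qquad \|x_h'(z)\xi\|=\frac{\|X\|^2}{h}\|\xi\|. \tag{3}$$

The last identity holds because the derivative of $y\mapsto y/\|y\|^2$ is $\|y\|^{-2}$ times a reflection. In particular, $x_h$ is $h$-Lipschitz. The map $(\eta,z)\mapsto x_\eta(z)$ is a diffeomorphism from $(0,h)\times\zeta^\perp$ onto the interior of $B(u,h)$.

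We propose to solve (1) by iterating

$$\Phi(z)=z-\frac{1+\|z\|^2}{h}\,A^\dagger F(x_h(z)). \tag{4}$$

Its fixed points correspond exactly to the solutions of (1) other than $u$. To select $h$, take a nondecreasing function $\omega$ and the associated number $\theta$ such that

$$\|A^\dagger F''(x)\|\le\omega(\|x-u\|)\quad\text{for }\|x-u\|\le h,\qquad \theta=\int_0^h\omega(t)\,dt. \tag{5}$$

**Algorithm 1: Euler-sphere method with stereographic iteration**

**input**

- *The point $u_0\in\Gamma$ and the direction $c'(0)$;*
- *A tolerance $\varepsilon>0$, a number $q\in(0,1)$ and a maximal steplength $h$.*

**repeat** for $k=0,1,\dots$

- *Predictor step.* Compute $A_k=F'(u_k)$. Take the unit vector $\zeta_k\in\ker A_k$ for which $\det\binom{A_k}{\zeta_k^\top}$ has the sign of $\det\binom{F'(u_0)}{c'(0)^\top}$.
- *Steplength selection.* Choose $h_k\in(0,h]$ with $\theta_k+3\varepsilon/h_k\le q$, where $\theta_k$ is given by (5) for $(u_k,h_k)$. Stop if there is no such $h_k$.
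- *Corrector step.* Choose an integer $\mu_k\ge1$ with $h_kq^{\mu_k+1}\le\varepsilon$. Starting from $z=0$, apply the map (4) for $(u_k,h_k)$ exactly $\mu_k$ times. Set $u_{k+1}=x_{h_k}(z)$.

**until** the required part of the curve has been traced.

We first study the exact solutions of (1), however they are computed.

**Definition 1** A step of length $h$ from $u\in\Gamma$ is *admissible* if, for every $\eta\in(0,h]$, system (1) with steplength $\eta$ has exactly one solution other than $u$, and this solution is nonsingular. The *granularity* at $u$ is the supremum of the admissible steplengths.

This is the notion of [17], with nonsingularity and the condition on shorter steps made explicit. For an admissible step, write the solution on $S(u,\eta)$ as $x_\eta(g(\eta))$. The implicit function theorem shows that $g$ is smooth on $(0,h]$, and

$$\Gamma\cap B(u,h)=\{u\}\cup\{x_\eta(g(\eta)):0<\eta\le h\}. \tag{6}$$

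Thus the ball contains a single arc of $\Gamma$. It leaves $u$ in the direction $\zeta$, ends at the corrector point, and meets the sphere only at its two ends. An admissible step can therefore neither jump nor reverse.

We need (2) only on an open set $U$. Letting $y\to x$ in (2) shows that the curvature of $\Gamma\cap U$ is at most $1/\tau$. Suppose that $\|F''\|\le L$ on the convex hull of $U$ and that the smallest singular value of $F'$ is at least $\sigma_*$ on $\Gamma\cap U$. Taylor's formula then gives $\|F'(x)(y-x)\|\le L\|y-x\|^2/2$ for $x,y\in\Gamma\cap U$, so (2) holds with $\tau=\sigma_*/L$. In particular, every bounded $U$ admits some $\tau>0$.

**Lemma 1** *Suppose that (2) holds, $u\in\Gamma$, $B(u,h)\subset U$ and $0<h<8\tau/3$. Then the step is admissible. Its corrector point $w$ and the length $\ell$ of the arc (6) satisfy*

$$h/\sqrt\beta\le\|w-u\|\le\ell\le\beta h,\qquad \beta=1+\frac{h^2}{4\tau^2}.$$

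*Proof* Rescale so that $\tau=1$. Parameterize the component through $u$ by arclength so that $c(0)=u$ and $c'(0)=\zeta$. Put

$$B=B(u,h),\qquad r=\frac h2<\frac43,\qquad m=u+r\zeta,\qquad \delta=\sqrt{1+r^2}-1<\frac23 .$$

Let $f(s)=\|c(s)-m\|^2/2$, and let $\nu(s)$ be the distance from $m$ to the tangent line at $c(s)$. Then $\nu^2=2f-(f')^2$. Wherever $\nu>0$,

$$\nu\nu'=f'(1-f'')=-f'\langle c-m,c''\rangle .$$

In $B$ we have $\|c''\|\le1$ and $c''\perp c'$. Hence $|\langle c-m,c''\rangle|\le\nu$ and $|\nu'|\le|f'|$. As $\nu$ is continuous, it follows that

$$|\nu(s)-\nu(t)|\le|f(s)-f(t)| \tag{7}$$

on every interval on which $c$ lies in $B$ and $f$ is monotone.

We first show that the curve passes close to $m$. We have $f'(0)=-r<0$. The curve is either periodic or leaves every compact set, so $f'$ has a first positive zero $s_*$. Put $p=c(s_*)$ and $d=\|p-m\|<r$. Since $\nu(0)=0$ and $\nu(s_*)=d$, inequality (7) gives $d\le(r^2-d^2)/2$. Therefore

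$$d\le\delta,\qquad r+d<2. \tag{8}$$

Next, let $y\in\Gamma\cap B$ be any critical point on $\Gamma$ of the squared distance from $m$. The vectors $m-p$ and $m-y$ are normal to $\Gamma$ at $p$ and $y$, so (2) gives

$$\langle m-p,y-p\rangle\le\frac d2\|y-p\|^2,\qquad \langle m-y,p-y\rangle\le\frac r2\|y-p\|^2 .$$

The left sides add up to $\|y-p\|^2$. By (8), $y=p$.

Every component of the compact set $\Gamma\cap B$ contains a point nearest to $m$, and this point is critical. Hence $\Gamma\cap B$ is connected. It is not a closed curve, because its farthest point from $m$ would be a second critical point. It is therefore an arc on which $f$ decreases up to $p$ and then increases. This arc meets the sphere only at its ends, and does so transversally. Transversality is equivalent to nonsingularity of (1). The same argument applies to every shorter step, so the step is admissible.

We now estimate the length. Put $\varphi=f-d^2/2$. On either side of $s_*$, (7) gives $\nu\le d+\varphi$, and so

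$$(\varphi')^2=d^2+2\varphi-\nu^2\ge\varphi\,\big(2(1-d)-\varphi\big).$$

By (8), $\varphi\le(r^2-d^2)/2<2(1-d)$ on the arc. Integrating on both sides of $s_*$ yields

$$\ell\le4\arcsin\sqrt{\frac{r^2-d^2}{4(1-d)}} .$$

The derivative of the fraction with respect to $d$ has the sign of $r^2-2d+d^2$. This is nonnegative on $[0,\delta]$, since $r^2=\delta(2+\delta)$. Thus $\ell\le4\arcsin a$, where

$$a^2=\frac{\delta}{2(1-\delta)}\le\frac{3\delta}2<1 .$$

The Taylor coefficients of $\arcsin$ are nonnegative, so $\arcsin a\le a\big(1+(\pi/2-1)a^2\big)\le a(1+\delta)$. Moreover,

$$\Big(\frac{4a}h\Big)^2=\frac2{(1-\delta)(2+\delta)}\le(1+\delta)^2,$$

because $3-\delta-3\delta^2-\delta^3>0$ for $0\le\delta\le2/3$. Hence $\ell\le(1+\delta)^2h=\beta h$.

Finally, write $w=x_h(z)$. By (2) at $u$ and the second identity in (3), $\|z\|\le h/2$. The first identity in (3) then gives $\|w-u\|\ge h/\sqrt\beta$. □

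The balls of different steps may overlap. Nevertheless, admissibility alone gives the correct topology, with no bound on the curvature.

**Lemma 2** *Consider finitely many admissible steps. Suppose that their arcs $\Gamma_k$ have pairwise disjoint relative interiors $\Gamma_k^\circ$, and that no two arcs have the same pair of ends. Then an ambient isotopy of $\mathbf R^{n+1}$, fixed outside the open balls of these steps, carries every $\Gamma_k$ onto its chord.*

*Proof* We first place the arcs in disjoint open sets. Let $m_k$ and $r_k$ be the centre and radius of the $k$th ball, and put

$$\pi_k(x)=\|x-m_k\|^2-r_k^2,\qquad W_k=\{x:\pi_k(x)<0,\ \pi_k(x)<\pi_j(x)\text{ for all }j\ne k\}.$$

The sets $W_k$ are open and pairwise disjoint. Let $j\ne k$. By (6), $\Gamma\cap\{\pi_j<0\}=\Gamma_j^\circ$, which does not meet $\Gamma_k$. The affine function $\pi_j-\pi_k$ is therefore positive on $\Gamma_k^\circ$ and nonnegative at the ends of $\Gamma_k$. It cannot vanish at both ends, since they would then also be the ends of $\Gamma_j$. Consequently $W_k$ contains $\Gamma_k^\circ$, the open chord, and every open segment from the initial point of $\Gamma_k$ to a point of $\Gamma_k^\circ$.

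It now suffices to straighten one arc by an isotopy that is fixed outside its set $W_k$. Use the coordinates $(\eta,z)\in(0,h)\times\zeta^\perp$ on the open ball of this step, and the function $g$ from (6). The set

$$C=\{(\eta,g(\lambda)):0<\eta<h,\ \eta\le\lambda\le h\}$$

is closed in the open ball, and it lies in $W_k$ by the preceding paragraph. Choose a smooth function $\chi$ from the open ball to $[0,1]$ that equals $1$ on $C$ and $0$ outside $W_k$.

For $\lambda\in[0,h]$, define $\Psi_\lambda$ to be the identity on the levels $\eta\ge\lambda$. On a level $\eta<\lambda$, let it keep $\eta$ fixed and move $z$ by the flow of

$$\frac{dz}{dt}=\chi(\eta,z)\,g'(t)$$

from time $\eta$ to time $\lambda$. The right side is bounded for each $\eta$, so this flow is a bijection of $\zeta^\perp$. The maps $\Psi_\lambda$ are jointly continuous on the open ball and fix the complement of $W_k$, and $\Psi_0$ is the identity. Since $z(t)=g(t)$ is a solution, $\Psi_h$ sends $(\eta,g(\eta))$ to $(\eta,g(h))$. It therefore maps the open arc onto the open chord.

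Extend $\Psi_\lambda$ by the identity outside the open ball. To check continuity, let $(\eta_i,z_i)$ approach the sphere, and pass to a subsequence with $\eta_i\to\eta$. The coordinate $z_i$ moves by at most $\int_{\eta_i}^h\|g'\|$. There are three cases.

- If $\eta=0$, the point and its image lie on a sphere of diameter $\eta_i\to0$.
- If $\eta=h$, the integral tends to zero, and $x_{\eta_i}$ is $h$-Lipschitz.
- If $0<\eta<h$, then $\|z_i\|\to\infty$ while the integral stays bounded, so the point and its image both tend to $u$.

In each case the displacement tends to zero uniformly in $\lambda$, so the extension is jointly continuous. Each $\Psi_\lambda$ is a continuous bijection that equals the identity off a compact set, and is therefore a homeomorphism. □

The next lemma converts bounds on single steps into bounds for the polygon. Write $d_k=\|u_{k+1}-u_k\|$, and let $s_{\max}=\sum_{k<N}d_k$ be the length of the polygon after $N$ steps.

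**Lemma 3** *Let $0=s_0<\dots<s_N$, $\ell_k=s_{k+1}-s_k$, $\varepsilon\ge0$ and $\beta\ge1$. Suppose that*

$$\|u_k-c(s_k)\|\le\varepsilon,\qquad \ell_k\le\beta h_k,\qquad h_k/\sqrt\beta\le d_k\le h_k\le h .$$

*Suppose also that $\|c''\|\le\kappa$ on $[0,\max(s_N,s_{\max})]$ and $\|F''\|\le L$ on the polygon. Then, for $0\le s\le s_{\max}$,*

$$\|F(c_p(s))\|\le\max_k\|F(u_k)\|+\frac{Lh^2}8, \tag{9}$$

$$\|c_p(s)-c(s)\|\le\beta^{7/2}\Big(1+\frac{\beta\kappa h}2\Big)\Big(\frac{\kappa h^2}{24}\sqrt{9+\kappa^2s^2}+(2N+1)\varepsilon\Big). \tag{10}$$

*Proof* The error of linear interpolation on an interval of length $\ell$ is the integral of the second derivative against a nonnegative kernel of mass at most $\ell^2/8$. Applying this to $F$ on an edge gives (9).

We have $\langle c'(t),c'(t')\rangle\ge1-\kappa^2(t-t')^2/2$. Take $t'$ to be the midpoint of $[s_j,s_{j+1}]$ and integrate in $t$. This gives $\|c(s_{j+1})-c(s_j)\|\ge\ell_j-\kappa^2\ell_j^3/24$, and hence

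$$|\ell_j-d_j|\le\frac{\kappa^2\ell_j^3}{24}+2\varepsilon\le\frac{\beta^{7/2}\kappa^2h^2}{24}\,d_j+2\varepsilon .$$

Write $s=\sum_{j<k}d_j+\lambda d_k$ with $0\le\lambda\le1$, and put $\hat s=s_k+\lambda\ell_k$. Summing the last inequality gives

$$\Delta:=|\hat s-s|\le\frac{\beta^{7/2}\kappa^2h^2s}{24}+2N\varepsilon. \tag{11}$$

Put $a=(1-\lambda)c(s_k)+\lambda c(s_{k+1})-c(\hat s)$ and $b=c(\hat s)-c(s)$. Then $\|c_p(s)-c(s)\|\le\|a+b\|+\varepsilon$.

Let $E=\kappa\beta^2h^2/8$. The interpolation formula gives $\|a\|\le E$. Since $\langle c''(t),c'(\hat s)\rangle=\langle c''(t),c'(\hat s)-c'(t)\rangle$, it also gives $|\langle a,c'(\hat s)\rangle|\le E\kappa\beta h$. Furthermore, $\|b\|\le\Delta$ and $\|b-(\hat s-s)c'(\hat s)\|\le\kappa\Delta^2/2$. Therefore

$$\|a+b\|^2\le E^2+\Delta^2+2E\Delta\kappa\beta h+\kappa E\Delta^2\le(E^2+\Delta^2)\Big(1+\frac{\beta\kappa h}2\Big)^2 .$$

Together with (11), this proves (10). □

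We can now state the main theorem.

**Theorem 1** *Suppose that (2) holds on an open set $U$, and let $0<h<8\tau/3$. Starting at $u_0$, take $N$ Euler-sphere steps of lengths $h_k\in(0,h]$ whose balls lie in $U$, where $u_{k+1}$ is any exact solution of (1) other than $u_k$. Let $\|F''\|\le L$ on the polygon, and put*

$$\beta=1+\frac{h^2}{4\tau^2},\qquad K=\beta^{7/2}\Big(1+\frac{\beta h}{2\tau}\Big)=1+O(h/\tau).$$

*Then the following assertions hold.*

1. *Every step is admissible. The corrector points are unique, and $u_k=c(s_k)$ with $s_0=0$ and $h_k/\sqrt\beta\le s_{k+1}-s_k\le\beta h_k$.*
2. *$\|F(c_p(s))\|\le Lh^2/8$ for $0\le s\le s_{\max}$.*
3. *$\displaystyle\|c_p(s)-c(s)\|\le K\,\frac{\sqrt{9\tau^2+s^2}}{24\,\tau^2}\,h^2$ for $0\le s\le s_{\max}$.*
4. *Suppose that $c$ is injective on $[0,s_N]$, or that $c$ is a closed curve of length $s_N$ and $N\ge3$. Then an ambient isotopy carries $c([0,s_N])$ onto the polygon and fixes the vertices and the rest of $\Gamma$.*

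*Assertion 1 can fail at $h=8\tau/3$. The constant $1/8$ in assertion 2 cannot be reduced. For each fixed $s>0$, the factor $K$ in assertion 3 cannot be replaced by a constant less than $1$, even for small $h$.*

*Proof* Assertion 1 follows by induction from Lemma 1 and (6). Lemma 1 also verifies the hypotheses of Lemma 3 with $\varepsilon=0$ and $\kappa=1/\tau$; here $s_{\max}\le s_N$ and $c([0,s_N])\subset U$. This gives assertions 2 and 3. Under either hypothesis of assertion 4, the arcs $c([s_k,s_{k+1}])$ satisfy the assumptions of Lemma 2. Sharpness is proved in Examples 1 and 2. □

A closed curve can always be completed exactly. When the arc of a step from $u_k\neq u_0$ contains $u_0$, shorten that step to $h_k=\|u_0-u_k\|^2/\langle u_0-u_k,\zeta_k\rangle$.

We turn to the computation of the corrector point. The following lemma does not require $F(u)=0$.

**Lemma 4** *Assume (5), and put $e=\|A^\dagger F(u)\|$. Then, for all $z\in\zeta^\perp$,*

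$$\|\Phi(z)\|\le\frac\theta2+\frac{e\,(1+\|z\|^2)}h,\qquad \|\Phi'(z)\|\le\theta+\frac{2e\|z\|}h .$$

*Proof* Write

$$A^\dagger F(u+X)=b+PX+R(X),\qquad b=A^\dagger F(u). \tag{12}$$

Then $R(0)=0$, $R'(0)=0$ and $R''(X)=A^\dagger F''(u+X)$, so

$$R'(X)V=\int_0^1R''(tX)[X,V]\,dt,\qquad R(X)=\int_0^1(1-t)R''(tX)[X,X]\,dt. \tag{13}$$

Since $\omega$ is nondecreasing, Chebyshev's integral inequality gives $\int_0^1(1-t)\omega(th)\,dt\le\theta/(2h)$. Hence, for $\|X\|\le h$,

$$\|R'(X)\|\le\theta,\qquad \|R(X)\|\le\frac{\theta\|X\|^2}{2h}. \tag{14}$$

Now let $X=x_h(z)-u$. By (3) and (12), the term $z$ in (4) cancels, leaving

$$\Phi(z)=-h\,\frac{R(X)}{\|X\|^2}-\frac{1+\|z\|^2}h\,b .$$

The first estimate follows from (14). The derivative of the second term has norm at most $2e\|z\|/h$.

To differentiate the first term in a direction $\xi$, put $V=x_h'(z)\xi$. Split $V=V_\parallel+V_\perp$ into its parts parallel and orthogonal to $X$. By (13), the derivative is $-h/\|X\|^2$ times

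$$R'(X)V-2\frac{\langle X,V\rangle}{\|X\|^2}R(X)=\int_0^1R''(tX)\big[X,\;V_\perp+(2t-1)V_\parallel\big]\,dt .$$

The second argument has norm at most $\|V\|$. The integral therefore has norm at most

$$\|V\|\int_0^1\omega(t\|X\|)\,\|X\|\,dt\le\theta\|V\| .$$

By (3), $h\|V\|/\|X\|^2=\|\xi\|$, which proves the second estimate. □

**Theorem 2** *Let $u\in\Gamma$, and suppose that (5) holds with $\theta<1$. Then the step is admissible. Let $w$ be its corrector point. For every $z^{(0)}\in\zeta^\perp$, the iterates $z^{(j+1)}=\Phi(z^{(j)})$ satisfy*

$$\|x_h(z^{(j)})-w\|\le h\,\theta^j\big(\|z^{(0)}\|+\theta/2\big).$$

*The hypothesis holds in each of the following cases.*

1. *$\|A^\dagger F''(x)\|\le\omega$ for $\|x-u\|\le h$, where $\omega$ is a constant and $\omega h<1$.*
2. *$F$ is analytic and $\gamma h<1-1/\sqrt2$, where $\gamma=\sup_{j\ge2}\|A^\dagger F^{(j)}(u)/j!\|^{1/(j-1)}$.*

*If either constant is increased, there are polynomial systems satisfying the weakened condition for which (1) has a solution on another component of $\Gamma$.*

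*Proof* By Lemma 4 with $e=0$, the map $\Phi$ is a $\theta$-contraction of all of $\zeta^\perp$. Its unique fixed point $z_*$ satisfies $\|z_*\|\le\theta/2$. Since $x_h$ is $h$-Lipschitz, the error estimate follows with $w=x_h(z_*)$.

As $F(w)=0$, we have

$$I-\Phi'(z_*)=\frac{1+\|z_*\|^2}h\,A^\dagger F'(w)\,x_h'(z_*).$$

The left side is invertible. Hence $F'(w)$ is injective on the tangent space of the sphere, and $w$ is a nonsingular solution of (1). The same holds for all shorter steps, so the step is admissible.

In case 1, $\theta=\omega h$. In case 2, the Taylor series at $u$ allows $\omega(t)=2\gamma(1-\gamma t)^{-3}$, so that $\theta=(1-\gamma h)^{-2}-1<1$. Sharpness is proved in Example 3. □

*Remark* Quadratic convergence can be added without losing global convergence. Put $H(z)=z-\Phi(z)$. Under the hypotheses of Theorem 2, $H'$ is invertible everywhere, and

$$\|H(\Phi(z))\|\le\theta\|H(z)\|,\qquad (1-\theta)\|z-z_*\|\le\|H(z)\|\le(1+\theta)\|z-z_*\| .$$

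At each iteration, take whichever of $\Phi(z)$ and the Newton iterate for $H$ gives the smaller value of $\|H\|$. By these inequalities, the resulting sequence converges from every starting point, and eventually does so quadratically.

It remains to allow for the errors made by stopping the iteration.

**Theorem 3** *Let $u_0,\dots,u_N$ be generated by Algorithm 1, and put $\beta=1/(1-q)$. Then every $F'(u_k)$ has rank $n$, and there are $0=s_0<\dots<s_N$ such that*

$$\|u_k-c(s_k)\|\le\varepsilon,\qquad h_k/6\le s_{k+1}-s_k\le\beta h_k .$$

*Estimates (9) and (10) hold with this $\beta$, and with $\kappa$ and $L$ as in Lemma 3.*

*Proof* We use induction on $k$. Suppose that $F'(u_k)$ has rank $n$ and $\|u_k-c(s_k)\|\le\varepsilon$. Drop the index from $u_k$, $h_k$, $\zeta_k$, $A_k$ and $\theta_k$. The steplength condition gives $\varepsilon\le qh/3$.

Apply (12) and (14) at $X=c(s_k)-u$. This gives $e\le\varepsilon+\theta\varepsilon^2/(2h)\le3\varepsilon/2$, and therefore

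$$\theta+2e/h\le q. \tag{15}$$

By Lemma 4, $\Phi$ is a $q$-contraction of the closed unit ball of $\zeta^\perp$, with values in the ball of radius $q$. The map $x_h$ takes this unit ball onto the front hemisphere $\{x\in S(u,h):\langle x-u,\zeta\rangle\ge h/2\}$. Hence this hemisphere contains exactly one zero $w$ of $F$, and

$$\|u_{k+1}-w\|\le hq^{\mu_k+1}\le\varepsilon,\qquad h\ge d_k\ge\frac h{\sqrt{1+q^2}}\ge\frac h{\sqrt\beta}. \tag{16}$$

We must show that $w$ lies ahead on the same curve. Consider

$$D=\Big\{u+t\zeta+y:\ y\perp\zeta,\ \|y\|\le\frac h2,\ -\frac h2\le t\le\frac h2+\sqrt{\frac{h^2}4-\|y\|^2}\Big\}.$$

This connected set lies within distance $h$ of $u$. It contains $u_{k+1}$, and it has $c(s_k)$ in its interior. By (12) and (14), $F'(x)$ is injective on $\zeta^\perp$ for every $x\in D$. Thus $F'(u_{k+1})$ has rank $n$, and $\det\binom{F'(x)}{\zeta^\top}$ has constant sign on $D$.

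At a point $c(s)\in D$,

$$\det\binom{F'(c)}{\zeta^\top}=\langle\zeta,c'\rangle\det\binom{F'(c)}{c'^{\top}} .$$

The determinant on the right has constant sign along $c$, so the choice of $\zeta$ gives $\langle\zeta,c'\rangle>0$. From $F'(c)c'=0$ and (14) we get $\|Pc'\|\le\theta$. Hence $\langle\zeta,c'\rangle\ge\sqrt{1-q^2}$ while the curve is in $D$.

The curve therefore reaches $\partial D$ at a first parameter $s_{k+1}>s_k$, and does not do so on the back face $t=-h/2$. It cannot do so on the side $\|y\|=h/2$, $|t|\le h/2$, either. There $X=t\zeta+y$ satisfies $\|X\|^2\le h^2/2$, so (14) and (15) give

$$\|b+R(X)\|\le e+\frac{\theta h}4<\frac h2=\|PX\| ,$$

and $F\ne0$ by (12). Thus $c(s_{k+1})$ lies on the front hemisphere, and so it equals $w$.

Along this arc, $t$ increases by at least $h/2-\varepsilon$ and at most $h+\varepsilon$. Consequently

$$\frac h6\le s_{k+1}-s_k\le\frac{h+\varepsilon}{\sqrt{1-q^2}}\le\frac h{1-q}.$$

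This completes the induction. Together with (16), it also verifies the hypotheses of Lemma 3. □

**Corollary 1** *Fix an arc $c([0,\bar s])$ and an integer $\mu\ge1$. For all sufficiently small $h$ and suitable $q$ and $\varepsilon$, Algorithm 1 traces this arc with constant steplength $h$, using one Jacobian and $\mu$ evaluations of $F$ per step. With $\kappa$ as in Lemma 3,*

$$\|F(u_k)\|=O(h^{\mu+2}),\qquad \|c_p(s)-c(s)\|\le\frac{\kappa h^2}{24}\sqrt{9+\kappa^2s^2}+O(h^3+h^{\mu+1}).$$

*Proof* Choose a constant $\omega>0$ that bounds $\|F'(u)^\dagger F''(x)\|$ for all $u$ and $x$ in a neighbourhood of the arc. Take $q=2\omega h$, $\varepsilon=hq^{\mu+1}$ and $\mu_k=\mu$. By Theorem 3, for small $h$ the ball of radius $h$ about $u_k$ lies in this neighbourhood as long as $s_k\le\bar s$. The steplength condition then holds once $q^\mu\le1/6$. The arc is covered after $N\le6\bar s/h+1$ steps. Since $\varepsilon=O(h^{\mu+2})$ and $\beta=1+O(h)$, Theorem 3 gives both estimates. □

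Thus one corrector iteration per step gives all three $O(h^2)$ estimates of [17], and two give the optimal leading term of Theorem 1.

## 3 Examples

The following examples are computed exactly and prove the sharpness statements. They are planar, and extend to every $n$ on adding the equations $x_3=\dots=x_{n+1}=0$.

**Example 1** Consider the concentric circles used as a test in [17]:

$$F(x,y)=(x^2+y^2-1)(x^2+y^2-\rho^2),\qquad \rho>1 .$$

Take $u=(1,0)$ and $\zeta=(0,1)$. For every $h$, the circle $S(u,h)$ meets the inner circle orthogonally at two points. Its greatest distance from the origin is $\sqrt{1+h^2/4}+h/2$. It therefore misses the outer circle if and only if

$$h<\rho-1/\rho ,$$

and $\rho-1/\rho$ is the exact granularity at $u$.

For $\rho=3$ the reach is $\tau=1$, and (1) has a solution on the outer circle for every $h\ge8/3$. The range in Theorem 1 is thus best possible.

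For the same two circles, the plane corrector has no solution on the inner circle when $h>1$, and the nearest point corrector jumps when $h>\sqrt3$. These figures compare predictor lengths. The chord covered by the sphere corrector tends to $8/5$ as $h\uparrow8/3$.

**Example 2** Let $F(x,y)=x^2+y^2-\tau^2$, which has reach $\tau$ and $L=2$. Take a constant steplength $h=2\tau\tan\alpha$. Each edge subtends the angle $2\alpha$ and has length $2\tau\sin\alpha$.

Fix $s>0$, and choose $\alpha$ so that $s=(2k+1)\tau\sin\alpha$ for a large integer $k$. Then $c_p(s)$ is the midpoint of an edge. Its polar coordinates are $\big(\tau\cos\alpha,\ s\alpha/(\tau\sin\alpha)\big)$, while those of $c(s)$ are $(\tau,\ s/\tau)$. As $k\to\infty$,

$$|F(c_p(s))|=\tau^2\sin^2\alpha\sim\frac{Lh^2}8,\qquad \|c_p(s)-c(s)\|^2\sim\Big(\frac{h^2}{8\tau}\Big)^2+\Big(\frac{sh^2}{24\tau^2}\Big)^2 .$$

Both error bounds of Theorem 1 are therefore attained asymptotically.

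**Example 3** Identify $(x,y)$ with $\xi=x+iy$, and let $F_0=\operatorname{Im}(\xi-p(\xi))$, where

$$p(\xi)=\frac\omega2\xi^2\qquad\text{or}\qquad p(\xi)=\sum_{j=2}^J\gamma^{j-1}\xi^j .$$

At $u=0$, the constants in the two cases of Theorem 2 are exactly $\omega$ and $\gamma$, respectively. Let $t_0$ be the positive root of $p'=1$. In the first case $t_0=1/\omega$. In the second case $t_0$ decreases to $(1-1/\sqrt2)/\gamma$ as $J\to\infty$.

Fix any $h>t_0$. We have $F_0=yQ(x,y)$ for a polynomial $Q$ with $Q(x,0)=1-p'(x)$. Thus $Q(0,0)>0>Q(h,0)$, and $(h,0)$ is a nonsingular solution of (1) for $u=0$ and $\zeta=(1,0)$.

By Sard's theorem, $F_0$ has arbitrarily small regular values $a>0$. For such a value, $F=F_0-a$ has a zero $u_a$ near the origin with $y>0$. By the implicit function theorem, system (1) at $u_a$ has a solution $w_a$ near $(h,0)$. Since $Q<0$ there, $w_a$ has $y<0$. But $F=-a$ on the line $y=0$, so $u_a$ and $w_a$ lie on different components of $F^{-1}(0)$.

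As $a\to0$, the constants at $u_a$ tend to $\omega$ and $\gamma$, respectively. Hence neither threshold in Theorem 2 can be increased.

## 4 Conclusion

With exact corrector points, the sphere corrector avoids curve-jumping for all steplengths below $8/3$ times the reach, and no larger multiple is valid in general. On this range the polygon satisfies explicit error bounds with optimal leading terms. For a single traversal, with at least three steps on a closed curve, it is also ambient isotopic to the curve. In stereographic coordinates, the corrector equation at a point of the curve becomes a global contraction under the sharp conditions $\omega h<1$ or $\gamma h<1-1/\sqrt2$.

Convergence of the iteration has been proved under these conditions on the derivatives, which can be more restrictive than $h<8\tau/3$. The isotopy statement concerns exact corrector points, and the factor $K$ has not been optimized for large steps.
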